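# An Elementary Proof of Partial Wasserstein Duality for Point Set Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

Given two measures, the partial Wasserstein-1 (PW) discrepancy is the least cost of moving a prescribed amount of mass from one to the other. Wang, Xue, Lei and Xia showed that it is a maximum over bounded Lipschitz potentials, and that its gradient can be read off a maximizer. Their proof, like the other derivations we know, starts from an existing duality theorem. We give a short proof that uses none. Specifically, we minimize a piecewise quadratic function on a finite-dimensional simplex and write down a potential from its partial derivatives. Counting mass places this potential in a fixed compact set, so the duality formula and the existence of a maximizer follow together. The proof covers all finite measures on a compact metric space.

## 1 Introduction

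Registering two point sets that overlap only in part calls for a discrepancy that can leave points unmatched. Wang et al. (2022) use the PW discrepancy for this purpose. Their method rests on one theorem (their Theorem 2), which gives this discrepancy a Kantorovich–Rubinstein (KR) form, shows that an optimal potential exists, and expresses the gradient through that potential. A proof has three obstacles to overcome: 1) A gap between the primal and dual values must be excluded. 2) The bound on the potential is itself a variable, so the dual feasible set is not compact. 3) The discrepancy has no triangle inequality, which is the usual source of continuity estimates.

The original proof treats these separately. For the first, it applies Fenchel–Rockafellar duality twice and imports the KR form of a second discrepancy. For the second, it modifies maximizing sequences. For the third, it glues transport plans.

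We remove the first two obstacles with one construction. A plan is allowed to overload its sources and targets, at a toll proportional to the overload. At the optimum, all routes in use have the same price $h$, namely length plus tolls. Some source and some target are not overloaded, so $h$ is at most the diameter of the space. This single bound both confines the potentials to a compact set and forces the overloads to vanish as the toll rate grows. The third obstacle then disappears, because a maximum of uniformly Lipschitz functions is Lipschitz.

This note makes the following contributions.

- We prove the mass-type KR form and the existence of its optimizer in one argument, for general measures of possibly unequal mass.
- The argument uses no separation theorem, minimax theorem, linear programming duality, transport duality or weak compactness of measures. The classical KR theorem on compact spaces comes out as a special case.
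- The same construction proves the distance-type KR form, which the original proof imports. One further paragraph gives both gradient formulas.

## 2 Related Work

Partial transport was studied by Caffarelli & McCann (2010) and Figalli (2010). The routes to its duality that we know fall into two classes.

The first class uses abstract convex duality. Wang et al. (2022), and the extended version by Wang et al. (2024), compare two Fenchel–Rockafellar duals. They then insert the distance-type formula from Lellmann et al. (2014) and Schmitzer & Wirth (2019).

The second class reduces the problem to complete transport. One can add reservoir points that absorb the unmatched mass (Caffarelli & McCann, 2010; Chapel et al., 2020) and then quote Kantorovich duality. Nietert et al. (2021) obtain a dual with a range penalty, which for probability measures and cost $d$ is equivalent to the formula below. They combine a mass-addition identity, Kantorovich duality and Sion's minimax theorem. Such reductions can be brief, but they leave the first obstacle to the quoted theorem. That theorem needs its own proof, for example by Hahn–Banach (Edwards, 2010) or by Karush–Kuhn–Tucker multipliers and discretization (Mérigot & Thibert, 2020).

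Our technique is the penalty method for constructing multipliers (Beltrami, 1969; McShane, 1973). The closest earlier work is Korman et al. (2015), who prove duality for capacity-constrained transport by penalizing the marginals quadratically. Our argument differs from theirs in two respects. First, we penalize only excess and keep the total mass exact, which bounds the multipliers uniformly and yields an optimizer. Second, the minimization is finite-dimensional, so no weak limits are needed. The one-sided penalty itself is not new: Nguyen et al. (2026) use it in a numerical method for partial transport.

## 3 Preliminaries on Partial Wasserstein-1 Discrepancies

Let $(\Omega,d)$ be a nonempty compact metric space of diameter $R$. Let $\alpha,\beta$ be finite non-negative Borel measures on $\Omega$ with total masses $m_\alpha,m_\beta$, and let $0\le m\le\min(m_\alpha,m_\beta)$.

We write $\Gamma_m$ for the set of non-negative measures $\pi$ on $\Omega\times\Omega$ whose first marginal is at most $\alpha$, whose second marginal is at most $\beta$, and whose total mass $|\pi|$ is at least $m$. The *mass-type* discrepancy and, for $h\ge0$, the *distance-type* discrepancy are

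$$
\mathcal L_{M,m}(\alpha,\beta)=\inf_{\pi\in\Gamma_m}\int d\,\mathrm d\pi,
\qquad
\mathcal L_{D,h}(\alpha,\beta)=\inf_{\pi\in\Gamma_0}\int (d-h)\,\mathrm d\pi .
$$

Let $\mathcal F_h$ be the set of 1-Lipschitz functions $f:\Omega\to[-h,0]$, which we call *potentials*, and put

$$
J(f,h)=\int f\,\mathrm d\alpha-\int (f+h)\,\mathrm d\beta .
$$

Beyond calculus and basic integration, including dominated convergence, we use two facts.

- **Arzelà–Ascoli.** A uniformly bounded sequence of 1-Lipschitz functions on $\Omega$ has a uniformly convergent subsequence.
- **Rademacher.** A Lipschitz function on an open subset of $\mathbb R^p$ is differentiable almost everywhere.

## 4 The Proposed Approach

We fix the setting in Sec. 4.1, state the theorems in Sec. 4.2, and describe the construction in Sec. 4.3.

### 4.1 Problem Formulation

Let $\mathcal T_\theta:\Omega\to\Omega$ be Borel maps indexed by $\theta$ in an open set $\Theta\subseteq\mathbb R^p$, and let $\beta_\theta$ be the push-forward of $\beta$ under $\mathcal T_\theta$. Registration minimizes a discrepancy between $\alpha$ and $\beta_\theta$ over $\theta$. We say that $\mathcal T_\theta$ is *Lipschitz in $\theta$* if there is a $\beta$-integrable function $\Delta$ with

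$$
d(\mathcal T_\theta(y),\mathcal T_{\theta'}(y))\le\Delta(y)\,\|\theta-\theta'\|\qquad\text{for all }y,\theta,\theta'.
$$

The hypothesis of Wang et al. (2022) is the case of constant $\Delta$.

### 4.2 KR Forms and Gradients

**Theorem 1 (distance type).** *For every $h\ge0$,*

$$
\mathcal L_{D,h}(\alpha,\beta)=\max_{f\in\mathcal F_h}\ \int f\,\mathrm d\alpha-\int f\,\mathrm d\beta-hm_\beta, \tag{1}
$$

*and the maximum is attained. If $\mathcal T_\theta$ is Lipschitz in $\theta$, then $L(\theta)=\mathcal L_{D,h}(\alpha,\beta_\theta)$ is Lipschitz and almost everywhere differentiable. For every optimizer $f$ at $\theta$,*

$$
\nabla L(\theta)=-\int\nabla_\theta\big[f(\mathcal T_\theta(y))\big]\,\mathrm d\beta(y) \tag{2}
$$

*whenever the gradient on the left exists and the gradient on the right exists for $\beta$-almost every $y$.*

The main result is the counterpart for prescribed mass.

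**Theorem 2 (mass type).** *For every $0\le m\le\min(m_\alpha,m_\beta)$,*

$$
\mathcal L_{M,m}(\alpha,\beta)=\max_{h\ge0,\ f\in\mathcal F_h}\ \int f\,\mathrm d\alpha-\int f\,\mathrm d\beta+h(m-m_\beta), \tag{3}
$$

*and the maximum is attained with $h\le R$. If $\mathcal T_\theta$ is Lipschitz in $\theta$, then $L(\theta)=\mathcal L_{M,m}(\alpha,\beta_\theta)$ is Lipschitz and almost everywhere differentiable. Formula (2) holds, in the same sense, for every optimizer $(f,h)$ at $\theta$.*

Complete proofs are in Appx. A and B. For point sets the integrals become sums, and these are Theorems 1 and 2 of Wang et al. (2022). For general measures they are the versions in that paper's appendix. The requirement that the gradients in (2) exist appears in the original proof and in the statements of Wang et al. (2024). Sec. 5.2 shows that it cannot be dropped.

Since $m\le m_\beta$, an optimal $h$ for a given $f\le0$ is $-\min f$, which gives their second form of (3). When $m=m_\alpha=m_\beta$, the last term vanishes and adding a constant to $f$ changes nothing, so (3) is the classical KR formula.

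### 4.3 The Construction

We cut $\Omega$ into small cells $A_i$ and ship mass $m$ between them, charging tolls $u_i$ and $v_j$ at overloaded sources and targets. If $h$ is the price of the cheapest route, the potential is

$$
f(x)=\min\Big\{0,\ \min_j\big(\operatorname{dist}(x,A_j)+v_j\big)-h\Big\}. \tag{4}
$$

Thus $f(x)+h$ is the cheapest price of delivering a unit of mass from $x$, capped at $h$. The three constraints in (3) can be read directly from this formula.

## 5 Comparison and Analysis

### 5.1 Comparison of the Proofs

| Claim | Wang et al. (2022) | This note |
|---|---|---|
| Formula (3) | Two Fenchel–Rockafellar dualities, plus (1) | First-order condition on a simplex |
| Optimizer in (3) | Continuity lemma, modified maximizing sequences, Arzelà–Ascoli | Same argument as for (3), with Arzelà–Ascoli |
| Formula (1) and its optimizer | Cited | Proved, and not needed for (3) |
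| Continuity in $\theta$ | Gluing lemma, and a separate argument for the distance type | Maximum of Lipschitz functions, for both types |

### 5.2 A Toy Example

Let $\Omega=[0,1]$, $\alpha=\beta=\delta_0$, $m=1/2$, and $\mathcal T_\theta\equiv\theta$ for $\theta\in(0,1)$. Then $L(\theta)=\theta/2$ is smooth, and the objective in (3) is $f(0)-f(\theta)-h/2$.

Since $f(0)-f(\theta)\le\min(\theta,h)$, the value $\theta/2$ is reached only if $f(0)-f(\theta)=\theta=h$. This forces $f(x)=-x$ on $[0,\theta]$ and $f\ge f(\theta)$ on $[\theta,1]$. So, for every $\theta$, no optimal potential is differentiable at $\theta$, and the right side of (2) is undefined. Houdard et al. (2021) exhibit the same phenomenon for complete transport.

## 6 Conclusion

The PW duality formula and the existence of its optimizer follow from one finite-dimensional minimization, and the statements about gradients follow from the formula. Compactness of $\Omega$ supplies the finite partition, the bound $h\le R$ and the Arzelà–Ascoli theorem. Unbounded spaces lie outside the original theorem and would need a further argument.

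# Appendix

Appx. A proves the KR forms and the existence of optimizers. Appx. B treats the gradients and completes the proofs of both theorems.

## A The KR Formulations

If $f\in\mathcal F_h$ and $\pi\in\Gamma_0$, then $f\le0\le f+h$ and the bounds on the marginals give

$$
J(f,h)+h|\pi|\ \le\ \int\big(f(x)-f(y)\big)\,\mathrm d\pi(x,y)\ \le\ \int d\,\mathrm d\pi. \tag{5}
$$

**Proposition 1 (KR form of $\mathcal L_{M,m}$).** *Formula (3) holds, and its maximum is attained with $h\le R$.*

*Proof.* The objective in (3) is $J(f,h)+hm$, which by (5) never exceeds $\mathcal L_{M,m}$. By Arzelà–Ascoli, it attains a maximum $S$ over the pairs with $0\le h\le R$ and $f\in\mathcal F_h$. Both claims therefore follow from $\mathcal L_{M,m}\le S$, which we now prove.

Fix $\varepsilon>0$ and partition $\Omega$ into finitely many nonempty Borel sets $A_i$ of diameter at most $\varepsilon$. Put

$$
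a_i=\alpha(A_i),\qquad b_j=\beta(A_j),\qquad c_{ij}=\inf_{A_i\times A_j}d .
$$

For a non-negative matrix $P$, write $r_i$ for its row sums, $s_j$ for its column sums and $|P|$ for the sum of its entries. Let $t_+=\max(t,0)$.

**Step 1: the tolls.** For an integer $n\ge1$, let $P$ minimize the $C^1$ function

$$
E(P)=\sum_{i,j}c_{ij}P_{ij}+\frac n2\sum_i(r_i-a_i)_+^2+\frac n2\sum_j(s_j-b_j)_+^2
$$

on the simplex $\{P\ge0,\ |P|=m\}$. The partial derivatives of $E$ at $P$ are $c_{ij}+u_i+v_j$, where

$$
u_i=n(r_i-a_i)_+,\qquad v_j=n(s_j-b_j)_+ .
$$

Let $h\ge0$ be the smallest of these derivatives. Moving a little mass from a positive entry to an entry with a smaller derivative would decrease $E$. Hence

$$
c_{ij}+u_i+v_j\ge h\quad\text{for all }i,j,\qquad\text{with equality if }P_{ij}>0. \tag{6}
$$

Since $\sum_i r_i=m\le\sum_i a_i$, some $u_i$ is zero. Likewise some $v_j$ is zero. For this pair, (6) gives $h\le c_{ij}\le R$.

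**Step 2: the potential.** Define $f$ as in (4):

$$
f(x)=\min\Big\{0,\ \min_j\big(\operatorname{dist}(x,A_j)+v_j\big)-h\Big\}.
$$

This is a minimum of 1-Lipschitz functions and takes values in $[-h,0]$, so $f\in\mathcal F_h$. On $A_j$ we have $f+h\le v_j$. On $A_i$ we have $f\ge-u_i$, by (6) and $\operatorname{dist}(x,A_j)\ge c_{ij}$.

The definition of the tolls gives $u_ir_i\ge u_ia_i$ and $v_js_j\ge v_jb_j$. Multiplying (6) by $P_{ij}$ and summing, we obtain

$$
\sum_{i,j}c_{ij}P_{ij}-h|P|
=-\sum_iu_ir_i-\sum_jv_js_j
\le-\sum_iu_ia_i-\sum_jv_jb_j
\le J(f,h). \tag{7}
$$

Since $|P|=m$ and $h\le R$, it follows that $\sum c_{ij}P_{ij}\le S$.

**Step 3: the plan.** If $u_i>0$, then row $i$ has a positive entry, and equality in (6) gives $u_i\le h$. The same holds for columns. Therefore

$$
r_i\le a_i+h/n,\qquad s_j\le b_j+h/n\qquad\text{for all }i,j. \tag{8}
$$

Let $n\to\infty$ along a subsequence on which the minimizers converge in the simplex. As $h\le R$ for every $n$, the limit $Q$ has row sums at most $a_i$ and column sums at most $b_j$. It also satisfies $|Q|=m$ and $\sum c_{ij}Q_{ij}\le S$. In particular, $Q_{ij}>0$ implies $a_ib_j>0$, and

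$$
\pi=\sum_{Q_{ij}>0}Q_{ij}\,\frac{\alpha|_{A_i}}{a_i}\otimes\frac{\beta|_{A_j}}{b_j} \tag{9}
$$

belongs to $\Gamma_m$. Since $d\le c_{ij}+2\varepsilon$ on $A_i\times A_j$, we get $\mathcal L_{M,m}\le S+2\varepsilon m$. Finally, let $\varepsilon\to0$. ∎

**Proposition 2 (KR form of $\mathcal L_{D,h}$).** *Formula (1) holds, and its maximum is attained.*

*Proof.* Here $h$ is given. By Arzelà–Ascoli, $J(\cdot,h)$ attains a maximum $S_h$ on $\mathcal F_h$, and $S_h\le\mathcal L_{D,h}$ by (5).

With the notation above, minimize $E(P)-h|P|$ over all $P\ge0$. A minimizer exists because the penalty grows quadratically as $|P|\to\infty$. At a minimizer, every partial derivative is non-negative, and those at positive entries vanish. This is exactly (6).

The derivations of (7) and (8) used only (6) and the definition of the tolls, so both hold again. By (8), the minimizers stay bounded as $n\to\infty$. A limit point $Q$ has row sums at most $a_i$ and column sums at most $b_j$, and (7) gives $\sum(c_{ij}-h)Q_{ij}\le S_h$. The plan (9) then lies in $\Gamma_0$ and shows that $\mathcal L_{D,h}\le S_h+2\varepsilon m_\alpha$. Let $\varepsilon\to0$. ∎

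**Remark.** Taking scaled constraint violations as multipliers follows the penalty arguments cited in Sec. 2. Condition (6) is the equal-price condition of traffic equilibrium (Beckmann et al., 1956). Formula (4) is a truncated $c$-transform, as in McShane's (1934) extension formula, and (9) is the standard block construction of a plan. What we add is their combination with the estimate $u_i,v_j\le h\le R$, which gives feasibility and attainment at once.

## B Differentiability

**Proposition 3.** *Suppose $\mathcal T_\theta$ is Lipschitz in $\theta$, and let $L(\theta)$ be either $\mathcal L_{M,m}(\alpha,\beta_\theta)$ or $\mathcal L_{D,h}(\alpha,\beta_\theta)$. Then $L$ is Lipschitz with constant $\int\Delta\,\mathrm d\beta$, is differentiable almost everywhere, and satisfies (2) in the stated sense.*

*Proof.* Every $\beta_\theta$ has mass $m_\beta$. Propositions 1 and 2 therefore express $L$ as the pointwise maximum of functions

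$$
G_{f,h}(\theta)=C_{f,h}-\int f(\mathcal T_\theta(y))\,\mathrm d\beta(y),
$$

where neither the constants $C_{f,h}$ nor the admissible pairs $(f,h)$ depend on $\theta$. Each $G_{f,h}$ is Lipschitz with constant $\int\Delta\,\mathrm d\beta$. Hence so is $L$, and Rademacher's theorem applies.

Now let $(f,h)$ be optimal at a point $\theta$ where the gradients in (2) exist. The difference quotients of $f(\mathcal T_\theta(y))$ in $\theta$ are bounded by $\Delta(y)$. By dominated convergence, $G_{f,h}$ has partial derivatives at $\theta$, given by the right side of (2). The function $L-G_{f,h}$ is non-negative and vanishes at $\theta$, so its partial derivatives vanish there. This is (2). ∎

*Proof of Theorem 1.* Combine Propositions 2 and 3. ∎

*Proof of Theorem 2.* Combine Propositions 1 and 3. ∎

**Remark.** The derivation of (2) is the usual envelope argument (Milgrom & Segal, 2002), applied to transport by Arjovsky et al. (2017) and written out by Houdard et al. (2021). The latter also obtain Lipschitz continuity from the dual problem, for entropic transport.
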